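\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\epsilon}

\title{Sharp sensitivity analysis under all $f$-sensitivity models at once}
\author{Claude}
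\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $f$-sensitivity model of Jin, Ren and Zhou limits unmeasured confounding by two divergence constraints. Their main theorem gives root-$n$ Wald inference for a relaxed bound that keeps one constraint, at a single budget $\rho$ and for a single $f$ whose dual problem is smooth. We prove a central limit theorem for the \emph{sharp} bounds on counterfactual means and average treatment effects that holds \emph{simultaneously over all convex $f$ and all $\rho$}. The estimators are efficient. A multiplier bootstrap gives one confidence band of width $O_P(n^{-1/2})$ for the whole family, so the model may be chosen after seeing the data.

We require the outcome to have conditional densities bounded above and below on an interval. Besides the propensity score, only the conditional outcome distributions are fitted, once, at a rate faster than $n^{-1/4}$; this exponent cannot be lowered. Nothing is assumed about the optimizers. The proof rests on a second-order bias bound whose constant does not depend on $(f,\rho)$, and on an entropy bound for the family of all models.
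\end{abstract}

\section{Introduction}

A comparison of treated and untreated units has a causal meaning only if the covariates account for how treatment was chosen, and the data cannot confirm that they do. Sensitivity analysis, which goes back to the work of \citet{cornfield} on smoking, replaces this premise by a limit on hidden confounding and reports the effects consistent with that limit. There are many ways to express such a limit, and an analyst will usually try several. This paper provides inference that survives such a search.

We observe $n$ i.i.d.\ copies of $O=(X,T,Y)$, where $X$ is a covariate, $T\in\{0,1\}$ is a treatment and $Y=Y(T)$ is one of two potential outcomes. An unobserved $U$ satisfies $(Y(1),Y(0))\perp T\mid X,U$ and $0<\PP(T=1\mid X,U)<1$. The targets are counterfactual means such as $\E[Y(1)\mid T=0]$, and the mean of $Y(1)-Y(0)$ over all units (ATE), the treated (ATT) or the controls (ATC). With $e(x)=\PP(T=1\mid X=x)$, put
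\[
\OR(x,u)=\frac{e(x)}{1-e(x)}\cdot\frac{\PP(T=0\mid X=x,U=u)}{\PP(T=1\mid X=x,U=u)}.
\]
For a convex $f:(0,\infty)\to\R$ with $f(1)=0$ and for $\rho>0$, the $(f,\rho)$-selection condition of \citet{jrz} is
\begin{equation}\label{eq:model}
\E[f(\OR)\mid X,T=1]\le\rho\quad\text{and}\quad \E[f(1/\OR)\mid X,T=0]\le\rho\qquad\text{almost surely}.
\end{equation}

The main theorem of that paper (Theorem 3; we use the numbering of the 2022 preprint) shows that a debiased estimator of a lower bound on $\E[Y(1)\mid T=0]$ is asymptotically normal. It is limited in three ways. First, the bound ignores the second constraint in \eqref{eq:model}; estimation of the sharp bound, and sharpness for the ATE, are left open in their Remark 4 and Section 6. Second, the dual loss must have a second-order expansion and a mean-zero gradient at its minimizer, which must be estimated at rate $o_P(n^{-1/4})$. Third, $(f,\rho)$ is fixed in advance. The first two limits are visible without covariates.

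\begin{example}\label{ex:one}
Let the treated outcomes be uniform on $[0,1]$. For $f(r)=(r-1)^2$ and $\rho=1/3$, the Cauchy--Schwarz inequality shows that the relaxed bound is $1/3$, attained only by $\OR=2(1-Y(1))$. The second expectation in \eqref{eq:model} is then infinite, so the model excludes this worst case. For total variation, $f(r)=|r-1|/2$, the two constraints coincide. But the conjugate of $f$ is infinite on a half-line, and the dual minimizer lies on the edge of the set where the risk is finite. No Taylor expansion is available there. \hfill$\square$
\end{example}

We remove all three limits for outcomes whose conditional densities are bounded above and below on an interval.
\begin{itemize}
\item \emph{Simultaneous inference on sharp bounds.} For each of the targets above, including the ATE, we estimate the sharp bound efficiently and prove a functional central limit theorem indexed by all pairs $(f,\rho)$. This yields an asymptotically exact simultaneous band (Theorem~\ref{thm:main}). Smoothness $p>d/2$ in a $d$-dimensional covariate suffices (Theorem~\ref{thm:rate}), the same threshold that \citet{jrz} need for a single model.
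\item \emph{A bias bound free of the model.} The bias is quadratic in the nuisance errors, with one constant for all $(f,\rho)$ (Theorem~\ref{thm:bias}). We need no differentiability or strong convexity, no unique or interior optimizer, and no margin condition on which constraint binds.
\item \emph{Robustness and limits.} For targets other than the ATE, the lower band stays valid under a product-rate condition even if the outcome fit is slow or wrong (Theorem~\ref{thm:robust}). Root-$n$ estimation is impossible in general if the outcome fit is slower than $n^{-1/4}$ (Proposition~\ref{prop:lower}).
\end{itemize}
Our density condition excludes discrete and unbounded outcomes, which \citet{jrz} allow. For these we prove less: Proposition~\ref{prop:general} extends their theorem to the sharp counterfactual mean at a fixed $(f,\rho)$.

\section{The $f$-sensitivity models and their sharp bounds}

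\subsection{A common scale for all models}

Subtracting a supporting line at $1$ from $f$ changes neither expectation in \eqref{eq:model}, so we take $f\ge0$. Let $S=(\OR-1)/(\OR+1)\in(-1,1)$. Given $X=x$, let $M$ be the equal mixture of the laws of $(S,Y(1),Y(0))$ in the two arms. The likelihood ratio of arm $0$ to arm $1$ is $\OR$, so the laws in arms $1$ and $0$ are $(1-S)M$ and $(1+S)M$. Condition \eqref{eq:model} therefore reads
\[
\E_M k(S)\le1,\qquad \E_M k(-S)\le 1,\qquad\text{where}\quad k(s)=\frac{1-s}{\rho}\,f\Big(\frac{1+s}{1-s}\Big).
\]
The function $k$ is convex, and we extend it to $\pm1$ by its limits. We work with a somewhat larger family.

\begin{definition}
Let $\cM$ be the set of pairs $m=(k_1,k_2)$ of lower semicontinuous convex functions $[-1,1]\to[0,\infty]$ that vanish at $0$. Model $m$ requires $\E_Mk_j(S)\le1$ for $j=1,2$ and almost all $x$.
\end{definition}

Thus $\cM$ contains every model \eqref{eq:model}. With $k_2=0$ it contains every relaxation studied by \citet{jrz}. Functions with values in $\{0,\infty\}$ give unconfoundedness, the marginal sensitivity models of \citet{tan}, and the model with no restriction.

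\subsection{Estimands and the condition on the observed law}

Each target has the form
\[
\tau=\frac{\E N+\theta}{\E W},\qquad \theta=\E\big[\lambda_1(1-T)Y(1)+\lambda_0TY(0)\big],
\]
where $N$ and $W$ are observed:
\[
\begin{array}{c|ccccc}
\tau&\E[Y(1)\mid T=0]&\E[Y(0)\mid T=1]&\text{ATC}&\text{ATT}&\text{ATE}\\\hline
(\lambda_1,\lambda_0)&(1,0)&(0,1)&(1,0)&(0,-1)&(1,-1)\\
N&0&0&-(1-T)Y&TY&(2T-1)Y\\
W&1-T&T&1-T&T&1
\end{array}
\]
Let $\theta_m$ and $\tau_m$ be the infima of $\theta$ and $\tau$ over all laws of $(X,U,T,Y(1),Y(0))$ that match the observed law and obey model $m$. Upper bounds are obtained by negating $\lambda$ and $N$. If $\lambda_t=-1$, we replace $Y(t)$ by $-Y(t)$ while keeping the value of $N$. From now on, therefore, $\lambda_t\in\{0,1\}$, and all conditions refer to the outcomes after this change of sign.

For $\Lambda\ge2$, let $\cF_\Lambda$ be the set of laws whose support is an interval in $[-\Lambda,\Lambda]$ and whose density on that interval lies in $[1/\Lambda,\Lambda]$. We identify a law $F$ with its distribution function. Its quantile function $q_F$ is a $\Lambda$-Lipschitz bijection from $[0,1]$ to the support. Let $\cN_\Lambda$ be the set of triples $\eta=(e,F_1,F_0)$ with $1/\Lambda\le e\le1-1/\Lambda$ and $F_1,F_0\in\cF_\Lambda$. Such a triple specifies a law $P_\eta$ of $(T,Y)$, with expectation $\E_\eta$. We write $e_1=e$ and $e_0=1-e$. Throughout, $C$ denotes a constant that depends only on $\Lambda$ unless stated otherwise.

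\begin{assumption}\label{as:law}
Let $F_t(\cdot\mid x)$ be the law of $Y$ given $X=x$, $T=t$. For all $x$, the triple $\eta(x)=(e(x),F_1(\cdot\mid x),F_0(\cdot\mid x))$ belongs to $\cN_\Lambda$.
\end{assumption}

The supports may be unknown and may vary with $x$, and the densities need not be continuous.

\subsection{Sharp bounds}

Let $\cA$ be the set of concave $1$-Lipschitz functions $A$ on $[0,1]$ with $A(0)=A(1)=0$. We call them curves; the derivative $A'$ will be the decreasing rearrangement of $S$. Put
\[
\cA_m=\Big\{A\in\cA:\ \int_0^1k_j(A'(z))\dd z\le1,\ j=1,2\Big\}.
\]
Let $\pi_A$ be the image of the probability measure $(1+A'(z))\dd z$ under the convex nondecreasing map $z\mapsto z-A(z)$. It consists of a possible atom at $0$ and a nonincreasing density $w_A$ on $(0,1)$, given by $w_A(z-A(z))=(1+A'(z))/(1-A'(z))$. In particular $\int w_A\le1$ and $w_A(v)\le1/v$. Since $1+A'=2-(1-A')$,
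\begin{equation}\label{eq:Psi}
\Psi_A(F):=\int q_F\dd\pi_A=2\int_0^1q_F(z-A(z))\dd z-\int_0^1q_F(v)\dd v .
\end{equation}
Write $A_1=A$ and $A_0(z)=A(1-z)$. For $c=(c_1,c_0)\in[0,1]^2$ and $F=(F_1,F_0)\in\cF_\Lambda^2$, define
\[
J(A;c,F)=c_1\Psi_{A_1}(F_1)+c_0\Psi_{A_0}(F_0),\qquad V_m(c,F)=\min_{A\in\cA_m}J(A;c,F).
\]
When $c_t=\lambda_te_{1-t}$ we write $J(A;\eta)$ and $V_m(\eta)$. One curve serves both arms because one confounder does.

\begin{proposition}\label{prop:sharp}
The minimum defining $V_m(c,F)$ is attained. It equals the infimum of $\E_M[c_1(1+S)Y_1+c_0(1-S)Y_0]$ over laws $M$ of $(S,Y_1,Y_0)$ such that
\begin{equation}\label{eq:LP}
|S|<1,\qquad \E_Mk_j(S)\le1\ (j=1,2),\qquad Y_1\sim F_1\text{ under }(1-S)M,\qquad Y_0\sim F_0\text{ under }(1+S)M .
\end{equation}
Consequently $V_m(c,\cdot)$ is convex under mixtures of the pair $F$. Under Assumption~\ref{as:law}, $\theta_m=\E V_m(\eta(X))$.
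\end{proposition}

The proof is in Appendix~\ref{app:sharp}. For total variation with $\rho\le1$ we have $k(s)=|s|/\rho$, and the constraint is $\max A\le\rho/2$. By \eqref{eq:Psi} the largest curve, $\min(z,\rho/2,1-z)$, is optimal, and it gives
\begin{equation}\label{eq:TV}
\Psi_A(F)=\rho\,q_F(0)+\int_0^{1-\rho}q_F(v)\dd v.
\end{equation}
So some of the bounds depend on the endpoint of the conditional support.

\subsection{Related work}

The closest work is \citet{jrz}. Our estimator has the debiased form of theirs, and their Proposition 5 already describes the identified set of one counterfactual law by both constraints. \citet{wang} and \citet{kallus} analyze conditional divergence risks with one constraint, for a fixed model and under regularity of the dual. \citet{frauen} compute bounds under $f$-sensitivity models with neural networks, and \citet{jung} bound effects with divergence budgets derived from the propensity score. For other sensitivity models, root-$n$ inference is due to \citet{yadlowsky} and \citet{dgk}, among others. \citet{bonvini} and \citet{zhang} give multiplier bootstrap bands over a scalar sensitivity parameter. We know of no earlier result that is simultaneous over the divergence.

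Several tools are borrowed. \citet{ji} derive dual solutions from a fitted conditional law; they and \citet{dgk} obtain one-sided inference without accurate dual solutions. \citet{escanciano} debias fixed functionals of conditional distributions, including L-functionals such as \eqref{eq:Psi}. \citet{huang} control all Lipschitz risk functionals of one marginal distribution at once. Their error grows with the Lipschitz constant, which is unbounded over $\cM$. Our curves are rotated ROC curves, whose relation to $f$-divergences is classical \citep{reid}, and the reduction to tail means is that of \citet{kusuoka}. The argument for Theorem~\ref{thm:bias} adapts the principle that a function which is both semiconvex and semiconcave has a Lipschitz gradient \citep{cannarsa}.

\section{Sensitivity analysis under all models}

\subsection{The estimation procedure}

For a curve $A$ and $F\in\cF_\Lambda$, define
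\[
\gamma_{A,F}(y)=\int_0^1w_A(v)\big(v-\ind\{y\le q_F(v)\}\big)q_F'(v)\dd v .
\]
This is the usual influence function of an L-functional, with the atom of $\pi_A$ left out. It satisfies $|\gamma_{A,F}|\le\Lambda$ and $\E_F\gamma_{A,F}=0$. For $\eta\in\cN_\Lambda$, let $A$ be any minimizer of $J(\cdot;\eta)$ on $\cA_m$, and define the score
\[
\varphi_{m,\eta}(T,Y)=\sum_{t=0,1}\lambda_t\Big[\ind\{T\ne t\}\,\Psi_{A_t}(F_t)+\ind\{T=t\}\,\frac{e_{1-t}}{e_t}\,\gamma_{A_t,F_t}(Y)\Big].
\]
Then $|\varphi_{m,\eta}|\le C$ and $\E_\eta\varphi_{m,\eta}=V_m(\eta)$. When $\eta$ is a function of $x$, we write $\varphi_{m,\eta}(O)$ for $\varphi_{m,\eta(X)}(T,Y)$. The minimizer is chosen measurably in $x$, which is possible because $\cA_m$ is compact and $J$ is continuous in $A$ and measurable in $x$. We use cross-fitting \citep{dml}, and $\PP_n$ denotes the sample average.

\begin{algo}\label{alg}
Fix a level $a\in(0,1)$ and split the sample into a fixed number of folds of nearly equal size.
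\begin{enumerate}
\item For each fold $j$, use the other folds to fit a function $\hat\eta^{(j)}=(\hat e,\hat F_1,\hat F_0)$ of $x$ with values in $\cN_\Lambda$.
\item For $i$ in fold $j$ and $m\in\cM$, set $\hat\varphi_{m,i}=\varphi_{m,\hat\eta^{(j)}}(O_i)$. Compute
\[
\hat\tau_m=\frac{\PP_n(N+\hat\varphi_m)}{\PP_nW},\qquad \hat\chi_{m,i}=\frac{N_i+\hat\varphi_{m,i}-\hat\tau_mW_i}{\PP_nW}.
\]
\item Draw independent uniform signs $\xi_i$. Let $\hat c$ be the $(1-a)$-quantile, given the data, of $\sup_{m\in\cM}|n^{-1/2}\sum_i\xi_i\hat\chi_{m,i}|$. Report the band $\hat\tau_m\pm\hat c/\sqrt n$.
\end{enumerate}
\end{algo}

The first step does not involve the sensitivity model.

\subsection{Fitting the conditional distributions}

We measure errors by
\[
h(F,G)=\sup_y\big|\sqrt{F(y)}-\sqrt{G(y)}\big| .
\]
By the triangle inequality in $L_2$ on a half-line, $h$ is at most the Hellinger distance $\|\sqrt{\mathrm dF}-\sqrt{\mathrm dG}\|_2$. Unlike that distance, it can be small without any density being estimated well. For a fit $\hat\eta$, let
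\[
\eps_e^2=\int(\hat e-e)^2\dd\PP_X,\qquad \eps_F^2=\int\max_t h\big(\hat F_t(\cdot\mid x),F_t(\cdot\mid x)\big)^2\dd\PP_X(x).
\]
If $\lambda_t=0$, the score does not involve $\hat F_t$, and we set $\hat F_t=F_t$ in all conditions.

\begin{theorem}\label{thm:rate}
Suppose Assumption~\ref{as:law} holds and all conditional outcome laws in each arm have the same known support. Suppose $X$ has a density bounded above and below on $[0,1]^d$, and that $e$ and the conditional outcome densities, as functions of $x$ for each $y$, lie in a fixed H\"older ball of order $p$. Then there is a fit with values in $\cN_\Lambda$ for which $\eps_e+\eps_F=O_P((\log n/n)^{p/(2p+d)})$.
\end{theorem}

The fit is a standard piecewise polynomial regression followed by a projection; see Appendix~\ref{app:rate}. No smoothness in $y$ is used.

\section{Theoretical guarantees}

\subsection{A second-order bound that is uniform in the model}

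\begin{theorem}\label{thm:bias}
Let $\eta,\tilde\eta\in\cN_\Lambda$, $\delta=|\tilde e-e|$ and $h=\max_th(\tilde F_t,F_t)$. For every $m\in\cM$ and every choice of minimizer in the score,
\[
\big|\E_\eta\varphi_{m,\tilde\eta}-V_m(\eta)\big|\le C\,(h^2+h\delta+\lambda_1\lambda_0\delta^2).
\]
\end{theorem}

The proof, in Appendix~\ref{app:bias}, uses both descriptions in Proposition~\ref{prop:sharp}. As a minimum over curves, $V_m$ is touched from above by a functional with a quadratic remainder. As the value of a linear program, $V_m$ is convex. Together these facts force a quadratic remainder on $V_m$ itself, even when $f$ has kinks or the binding constraint changes with $x$.

\subsection{Simultaneous Wald-type inference}

The second ingredient is that $\cM$ is not too large. Let $d_{\cM}(m,\tilde m)$ be the Hausdorff distance between $\cA_m$ and $\cA_{\tilde m}$ in the supremum norm.

\begin{lemma}\label{lem:entropy}
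For $0<\eps\le1/2$, the set $\cM$ can be partitioned into at most $\exp\{C_0\eps^{-1/2}\log(1/\eps)\}$ sets of $d_{\cM}$-diameter at most $7\eps$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{assumption}\label{as:rate}
In each fold, $\eps_F=o_P(n^{-1/4})$, $\eps_e=o_P(1)$ and $\eps_e\eps_F=o_P(n^{-1/2})$. For the ATE, also $\eps_e=o_P(n^{-1/4})$.
\end{assumption}

In the setting of Theorem~\ref{thm:rate} this holds whenever $p>d/2$. We can now state the main result. Convergence of possibly nonmeasurable quantities is understood as in \citet{vw}.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:law} and~\ref{as:rate} hold, and let $\chi_m=(N+\varphi_{m,\eta}-\tau_mW)/\E W$. Then
\begin{equation}\label{eq:linear}
\sup_{m\in\cM}\big|\hat\tau_m-\tau_m-\PP_n\chi_m\big|=o_P(n^{-1/2}).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $\{\sqrt n(\hat\tau_m-\tau_m)\}_{m\in\cM}$ converges weakly in $\ell^\infty(\cM)$ to a tight centered Gaussian process with covariance $\E[\chi_m\chi_{\tilde m}]$. For each $m$, $\PP_n\hat\chi_m^2\to\E\chi_m^2$ in probability.
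\item[(ii)] $\hat c=O_P(1)$ and $\PP\big(|\hat\tau_m-\tau_m|\le\hat c/\sqrt n\text{ for all }m\in\cM\big)\to1-a$.
\item[(iii)] $\chi_m$ is the efficient influence function of $\tau_m$ in the model of all observed laws that satisfy Assumption~\ref{as:law} for some $\Lambda$.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:entropy} is proved in Appendix~\ref{app:entropy} and the theorem in Appendix~\ref{app:main}. The bound treated in Theorem 3 of \citet{jrz} is one coordinate of the process in (i), with target $\E[Y(1)\mid T=0]$ and $k_2=0$. Applying (ii) to $\tau$ and to $-\tau$, each at level $a/2$, gives intervals that cover the identified sets of all models together.

\subsection{Robustness to a poor outcome fit}

For $\eta,\tilde\eta\in\cN_\Lambda$, put $\dist(\eta,\tilde\eta)=|e-\tilde e|+\max_th(F_t,\tilde F_t)$.

\begin{theorem}\label{thm:robust}
Let $\lambda_1\lambda_0=0$ and let Assumption~\ref{as:law} hold. Suppose that in each fold $\int\dist(\hat\eta,\eta^\diamond)^2\dd\PP_X=o_P(1)$, for one fixed function $\eta^\diamond$ with values in $\cN_\Lambda$. Suppose the supports of $\hat F_t(\cdot\mid x)$ and $F_t^\diamond(\cdot\mid x)$ contain that of $F_t(\cdot\mid x)$. If $\eps_e\eps_F=o_P(n^{-1/2})$ in each fold, then
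\[
\liminf_{n\to\infty}\PP\big(\hat\tau_m-\hat c/\sqrt n\le\tau_m\text{ for all }m\in\cM\big)\ge1-a .
\]
\end{theorem}

Unlike Theorem 4 of \citet{jrz}, this needs no rate of convergence to the limit and no first-order condition at it. The proof is in Appendix~\ref{app:robust}.

\subsection{Limits on weakening the conditions}

\begin{proposition}\label{prop:lower}
Take the target $\E[Y(1)\mid T=0]$ and total variation with $\rho=1/2$. For $0<\eps\le1/2$, let $\mathcal P_\eps$ contain the laws with $X$ uniform on $[0,1]$ that satisfy Assumption~\ref{as:law} with $\Lambda=2$ and have $h(F_t(\cdot\mid x),\mathrm{Unif}[0,1])\le\eps$ for all $t,x$. For every $n$ and every estimator $\hat\tau$,
\[
\sup_{P\in\mathcal P_\eps}P\big(|\hat\tau-\tau_m(P)|\ge\eps^2/24\big)\ge1/2 .
\]
\end{proposition}

Thus a fit known only to have error $\eps\gg n^{-1/4}$ does not permit root-$n$ estimation, even with a known propensity score. The proof, in Appendix~\ref{app:lower}, is a mixture argument of the kind used by \citet{bkw}.

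Some lower bound on the density is also needed for a guarantee that is uniform over laws. Compare $\mathrm{Unif}[1/2,1]$ with the same law contaminated by a fraction $n^{-2}$ of $\mathrm{Unif}[0,1/2]$. Samples of size $n$ from the two are within $1/n$ in total variation, while the values of \eqref{eq:TV} differ by at least $\rho/2$.

\subsection{General outcomes under a fixed model}

Without Assumption~\ref{as:law}, the argument of \citet{jrz} reaches the sharp counterfactual mean once a third multiplier is added. Fix $(f,\rho)$. For $\vartheta=(\alpha,\beta,\zeta)\in[0,\infty)^2\times\R$, let
\[
\ell(\vartheta,y)=\sup_{u>0}\big\{-(y+\zeta)u-\alpha f(u)-\beta uf(1/u)\big\}+\zeta+(\alpha+\beta)\rho,
\]
and $R_x(\vartheta)=\E[\ell(\vartheta,Y)\mid X=x,T=1]$. Let $\psi(x)$ be the infimum of $\E[Y(1)\mid X=x,T=0]$ under \eqref{eq:model}, and let $r=\mathrm d\PP_{X\mid T=0}/\mathrm d\PP_{X\mid T=1}$. In this subsection norms are in $L_2(\PP_{\cdot\mid T=1})$.

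Split each arm evenly into a fixed number of folds. Outside each fold, fit functions $\hat r,\hat\vartheta,\hat g$ of $x$, and put $\hat H=\ell(\hat\vartheta(X),Y)$ and $\bar g(x)=R_x(\hat\vartheta(x))$. Within the fold, add the treated average of $-\hat r(\hat H-\hat g)$ to the control average of $-\hat g$. Let $\hat\mu$ be the mean of these sums over folds.

\begin{proposition}\label{prop:general}
Suppose $\E|Y|<\infty$, $\psi$ is finite and $r$ is bounded. Then $\psi(x)=-\min_\vartheta R_x(\vartheta)$ almost surely. Let $\vartheta^*$ be a measurable minimizer and suppose $H=\ell(\vartheta^*(X),Y)$ has $\|H\|<\infty$. Suppose that in each fold $\hat r$ is uniformly bounded, $\|\hat r-r\|+\|\hat H-H\|+\|\hat g+\psi\|=o_P(1)$, and
\[
\|\hat r-r\|\,\|\hat g-\bar g\|+\int(\bar g+\psi)\dd\PP_{X\mid T=1}=o_P(n^{-1/2}).
\]
Then $\sqrt n(\hat\mu-\E[\psi(X)\mid T=0])$ converges to a centered normal law with variance
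\[
\Var(r(H+\psi)\mid T=1)/\PP(T=1)+\Var(\psi\mid T=0)/\PP(T=0).
\]
\end{proposition}

The proof is in Appendix~\ref{app:general}. Dropping the second constraint and setting $\beta=0$ gives the normal limit of \citet{jrz}, whose smoothness conditions serve to bound the excess risk $\bar g+\psi$. Here a slack constraint puts $\vartheta^*(x)$ on the boundary, but the excess risk can still be quadratic. Suppose $R_x$ is differentiable and $\kappa$-strongly convex on a convex set containing $\vartheta^*(x)$, and $\hat\vartheta(x)$ minimizes a differentiable estimate $\hat R_x$ on that set. Strong convexity and the inequality $\nabla\hat R_x(\hat\vartheta)^\top(\vartheta^*-\hat\vartheta)\ge0$ then give $\bar g+\psi\le|\nabla\hat R_x(\hat\vartheta)-\nabla R_x(\hat\vartheta)|^2/(2\kappa)$.

\section{Discussion}

\paragraph{Choosing the model.} Under Theorem~\ref{thm:main}, an analyst may look at the data, select $f$, and report the smallest $\rho$ at which the band reaches zero. The cost of this freedom is a larger critical value. The rate and the conditions on the fits do not change.

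\paragraph{Conditions on the outcome.} We fit whole conditional distributions, where \citet{jrz} fit two multipliers and a regression for each model. The hypotheses of Theorem~\ref{thm:main} and of their theorem are therefore not nested. When the support is unknown, Assumption~\ref{as:rate} requires its lower endpoint to be estimated with mean absolute error $o_P(n^{-1/2})$, by \eqref{eq:quant} below. Theorem~\ref{thm:rate} does not cover that case. We have no result on the sharp ATE bound outside Assumption~\ref{as:law}.

\paragraph{Computation.} Our results concern exact minimizers. The linear program \eqref{eq:LP} and the partition in Lemma~\ref{lem:entropy} suggest discretizations, whose cost and finite-sample behavior we have not studied.

\appendix

\section{Proof of the sharp bounds}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The set $\cA$ is compact in the supremum norm. If concave functions converge uniformly, their derivatives converge almost everywhere, so $\cA_m$ is closed by Fatou's lemma. It contains the zero curve. By \eqref{eq:Psi},
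\begin{equation}\label{eq:lip}
|\Psi_A(F)-\Psi_B(F)|\le2\Lambda\|A-B\|_\infty ,
\end{equation}
so the minimum is attained.

Let $M$ satisfy \eqref{eq:LP}, which forces $\E_MS=0$. Let $A(z)$ be the integral over $[0,z]$ of the decreasing rearrangement of $S$. Then $A\in\cA_m$. Under $(1-S)M$, the variable $L=(1+S)/(1-S)$ has decreasing rearrangement $w_A$ and $Y_1$ has law $F_1$. The Hardy--Littlewood rearrangement inequality gives
\[
\E_M[(1+S)Y_1]=\E_M[(1-S)LY_1]\ge\int_0^1q_{F_1}w_A=\Psi_{A_1}(F_1).
\]
The decreasing rearrangement of $-S$ is $A_0'$, so likewise $\E_M[(1-S)Y_0]\ge\Psi_{A_0}(F_0)$.

Conversely, let $A\in\cA_m$ have $\|A'\|_\infty<1$. With $z$ uniform on $[0,1]$, set
\[
S=A'(z),\qquad Y_1=q_{F_1}(z-A(z)),\qquad Y_0=q_{F_0}(1-z-A(z)).
\]
Since $z\mp A(z)$ is uniform under $(1\mp A')\dd z$, this law satisfies \eqref{eq:LP}. Its objective is $J(A;c,F)$. Such curves are dense in $\cA_m$, because $(1-\eps)\cA_m\subset\cA_m$. The two values therefore agree. A mixture of feasible laws $M$ is feasible for the corresponding mixture of pairs $F$, which proves convexity.

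A population obeying model $m$ gives a feasible $M$ for almost every $x$. With $c_t=\lambda_te_{1-t}(x)$, its objective is $\E[\lambda_1(1-T)Y(1)+\lambda_0TY(0)\mid X=x]$. Hence $\theta_m\ge\E V_m(\eta(X))$. For the reverse inequality, list a countable dense set of curves in $\cA_m$ with $\|A'\|_\infty<1$. For each $x$ take the first that is $\eps$-optimal, with its law $M$. Draw $(X,T)$ from its observed law, then draw $(U,Y(1),Y(0))$ from $(1-S)M$ if $T=1$ and from $(1+S)M$ if $T=0$, with $U=S$. The law of the potential outcomes given $(X,U)$ does not depend on $T$, and $\OR=(1+S)/(1-S)$. This population matches the observed law, obeys $m$, and has $\theta\le\E V_m(\eta(X))+\eps$.
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

We first expand the functional of a fixed curve. We then show that an optimal curve stays nearly optimal when the law changes.

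\begin{lemma}\label{lem:fixed}
Let $F,G\in\cF_\Lambda$, $h=h(F,G)$ and $\omega(v)=h(2\sqrt v+h)$. For $v\in[0,1]$,
\begin{equation}\label{eq:quant}
|G(q_F(v))-v|\le\omega(v),\qquad|q_G(v)-q_F(v)|\le2\Lambda\omega(v).
\end{equation}
For every $A\in\cA$, $\ |\Psi_A(G)-\Psi_A(F)-\E_G\gamma_{A,F}|\le18\Lambda h^2$.
\end{lemma}

\begin{proof}
The first inequality in \eqref{eq:quant} follows from $F(q_F(v))=v$, and it also holds with $F$ and $G$ exchanged. So $F+G$ gives mass at most $2\omega(v)$ to the interval between $q_F(v)$ and $q_G(v)$. If $h<1$ the supports meet, so $F+G$ has density at least $1/\Lambda$ on that interval, and the second inequality follows. If $h=1$ it is trivial.

Because $w_A$ is nonincreasing, $\pi_A$ is a mixture of the uniform laws on $[0,u]$, $0\le u\le1$, where $u=0$ stands for the point mass at $0$. The remainder is linear in $\pi_A$, so it suffices to treat one such law. If $u\le h^2$, then $\omega\le3h^2$ on $[0,u]$. Thus $|\Psi(G)-\Psi(F)|\le6\Lambda h^2$ and $|\E_G\gamma|\le3\Lambda h^2$; when $u=0$ we have $\gamma=0$.

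Suppose $u>h^2$. We have
\[
\int_0^uq_F=uq_F(u)-\int_{-\infty}^{q_F(u)}F(y)\dd y,\qquad u\,\E_G\gamma=\int_{q_F(0)}^{q_F(u)}(F-G)(y)\dd y,
\]
and the first identity also holds for $G$. Therefore
\[
u\{\Psi(G)-\Psi(F)-\E_G\gamma\}=\int_{q_F(u)}^{q_G(u)}(u-G(y))\dd y-\int_{-\infty}^{q_F(0)}G(y)\dd y .
\]
Both integrals are nonnegative. By \eqref{eq:quant}, the first is at most $2\Lambda\omega(u)^2\le18\Lambda h^2u$, and the second is at most $2\Lambda\omega(0)^2\le2\Lambda h^2u$.
\end{proof}

\begin{lemma}\label{lem:gap}
Let $F,G\in\cF_\Lambda^2$ and $c,c^*\in[0,1]^2$, with $c_t^*=(1+\delta_t)c_t$. Put $\eps=\max_t\{h(F_t,G_t)+|\delta_t|\}$. If $A$ minimizes $J(\cdot;c,F)$ on $\cA_m$, then
\[
0\le J(A;c^*,G)-V_m(c^*,G)\le C\eps^2 .
\]
\end{lemma}

\begin{proof}
Call this difference the gap at $(c^*,G)$. It is bounded, so we may assume that $\eps$ is below a small constant depending on $\Lambda$. Each construction below is made in both arms, and we omit $t$ where possible.

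\emph{Step 1: align the weights and the lower endpoints.} Let $H$ be the law of $q_F(0)+(1+\delta)(Y-q_G(0))$ for $Y\sim G$. Each $\pi_B$ is a probability measure, so $J(B;c,H)-J(B;c^*,G)$ does not depend on the curve $B$. Hence the gaps at $(c,H)$ and $(c^*,G)$ are equal. The density of $H$ lies in $[1/(2\Lambda),2\Lambda]$, and $H\in\cF_{4\Lambda}$.

We claim $h(F,H)\le C\eps$. To check this, shift the origin to $q_F(0)$ and let $G^0(y)=G(y+q_G(0))$. By \eqref{eq:quant} at $v=0$, $|G^0-G|\le2\Lambda^2\eps^2$, so $h(G,G^0)\le C\eps$. Next, $H(y)=G^0(y/(1+\delta))$ agrees with $G^0(y)$ outside $(0,2\Lambda)$. Inside that interval, $|H-G^0|(y)\le2\Lambda\eps y$ and $G^0(y)\ge y/(2\Lambda)$. So $|\sqrt H-\sqrt{G^0}|\le|H-G^0|/\sqrt{G^0}\le C\eps$, which proves the claim.

\emph{Step 2: fold the upper tail.} Let $b=q_F(1)$, and let $K$ be the law of $\min(Y,2b-Y)$ for $Y\sim H$. By \eqref{eq:quant}, the overshoot $o=(q_H(1)-b)_+$ is at most $C\eps$. The support of $F$ has length at least $1/\Lambda$. Hence $K\in\cF_{4\Lambda}$, its support lies in that of $F$, and $K\le4\Lambda^2F$ as measures.

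The distribution functions $K$ and $H$ agree up to $b-o$, and both are at least $1-4\Lambda o$ from there on. So $h(H,K)\le C\eps$. Also, $q_H$ and $q_K$ differ only on $[1-4\Lambda o,1]$, and there by at most $2o$. Every $\pi_B$ has density at most $2$ on $[1/2,1]$. Thus $|\Psi_B(H)-\Psi_B(K)|\le C\eps^2$ for all $B$, and it suffices to bound the gap at $(c,K)$.

\emph{Step 3: extrapolate.} Put $\kappa=1/(8\Lambda^2)$ and $R=F-\kappa(K-F)$. Then $R\in\cF_{2\Lambda}$, with the same support as $F$. Wherever $F>0$,
\[
|\sqrt R-\sqrt F|\le\kappa|K-F|/\sqrt F\le\kappa(1+2\Lambda)\,h(F,K),
\]
so $h(F,R)\le C\eps$. Since $(1+\kappa)F=R+\kappa K$, the convexity in Proposition~\ref{prop:sharp} gives
\begin{equation}\label{eq:convex}
(1+\kappa)J(A;c,F)=(1+\kappa)V_m(c,F)\le V_m(c,R)+\kappa V_m(c,K)\le J(A;c,R)+\kappa V_m(c,K).
\end{equation}
Expand $J(A;c,R)$ and $J(A;c,K)$ around $F$ by Lemma~\ref{lem:fixed}. The linear terms cancel, because $\E_R\gamma+\kappa\E_K\gamma=(1+\kappa)\E_F\gamma=0$ in each arm. Hence
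\[
J(A;c,R)+\kappa J(A;c,K)\le(1+\kappa)J(A;c,F)+C\eps^2.
\]
With \eqref{eq:convex}, this yields $\kappa\{J(A;c,K)-V_m(c,K)\}\le C\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $A$ be the minimizer used at $\tilde\eta$, and let $\tilde\gamma_t=\gamma_{A_t,\tilde F_t}$. Then
\begin{equation}\label{eq:bias}
\E_\eta\varphi_{m,\tilde\eta}=\sum_t\lambda_te_{1-t}\big\{\Psi_{A_t}(\tilde F_t)+\E_{F_t}\tilde\gamma_t\big\}+\sum_t\lambda_t\frac{e_t-\tilde e_t}{\tilde e_t}\,\E_{F_t}\tilde\gamma_t .
\end{equation}
Since $|\E_{F_t}\tilde\gamma_t|\le\Lambda\|F_t-\tilde F_t\|_\infty\le2\Lambda h$, the second sum is at most $C\delta h$ in absolute value. By Lemma~\ref{lem:fixed}, the first sum is within $Ch^2$ of $J(A;\eta)$. Lemma~\ref{lem:gap}, with $|\delta_t|\le\Lambda\delta$, shows that $J(A;\eta)$ is within $C(h^2+\delta^2)$ of $V_m(\eta)$. If $\lambda_1\lambda_0=0$, the minimizers do not depend on the one positive weight. Lemma~\ref{lem:gap} then applies with $\delta_t=0$, and the term $\delta^2$ disappears.
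\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

For $m=(k_1,k_2)$, define four functions of $z\ge0$ by
\[
g_{j,\pm}(z)=\max\{s\in[0,1]:k_j(\pm s)\le z\}.
\]
They are concave and nondecreasing with values in $[0,1]$, so their slopes at $z$ are at most $1/z$. For $s\in[0,1]$, we have $k_j(\pm s)\le z$ if and only if $s\le g_{j,\pm}(z)$.

Cover $[\eps,1/\eps]$ by $O(\log(1/\eps))$ intervals $[z,2z]$. After such an interval is rescaled to $[0,1]$, each $g_{j,\pm}$ is concave, $1$-Lipschitz and bounded by $1$. This class has supremum-norm metric entropy $O(\eps^{-1/2})$ (\citealp{bronshtein}; \citealp[Corollary 2.7.10]{vw}). So $\cM$ has a partition of the stated size such that, for $m,\tilde m$ in one cell, $|g_{j,\pm}-\tilde g_{j,\pm}|\le\eps$ on $[\eps,1/\eps]$.

Take such $m,\tilde m$ and $A\in\cA_m$. We modify $S=A'$ in four steps, each of which keeps it nonincreasing.
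\begin{enumerate}
\item Clip $S$ to $[-\min_jg_{j,-}(1/\eps),\ \min_jg_{j,+}(1/\eps)]$ to obtain $S_1$. This changes $S$ only where some $k_j(S)$ exceeds $1/\eps$. By Markov's inequality, $\|S_1-S\|_1\le2\eps$.
\item Let $S_2=\mathrm{sign}(S_1)(|S_1|-\eps)_+$. At each point, $z_j=\max(k_j(S_1),\eps)$ lies in $[\eps,1/\eps]$. With the sign of $S_1$, we get $|S_1|\le g_{j,\pm}(z_j)\le\tilde g_{j,\pm}(z_j)+\eps$. Thus $\tilde k_j(S_2)\le z_j\le k_j(S)+\eps$. So $\int\tilde k_j(S_2)\le1+\eps$ and $\|S_2-S\|_1\le3\eps$.
\item Scale down the positive or the negative part of $S_2$ so that the result $S_3$ has integral zero. This costs $|\int S_2|\le3\eps$ in $L_1$ and does not increase $\tilde k_j$.
\item Let $S_4=S_3/(1+\eps)$. This costs at most $\eps$, and $\int\tilde k_j(S_4)\le1$ by convexity.
\end{enumerate}
The curve $z\mapsto\int_0^zS_4$ lies in $\cA_{\tilde m}$ and is within $7\eps$ of $A$. Exchanging $m$ and $\tilde m$ finishes the proof. \qed

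\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Lemma~\ref{lem:entropy} and \eqref{eq:lip} control the values $V_m$. The next lemma passes from values to scores, without assuming that the minimizers are stable.

\begin{lemma}\label{lem:stable}
Let $m,\tilde m\in\cM$, $\eta,\tilde\eta\in\cN_\Lambda$ and $D=\varphi_{\tilde m,\tilde\eta}-\varphi_{m,\eta}$, for any choices of minimizers. Then
\begin{equation}\label{eq:L2}
\E_\eta D^2\le C\{d_{\cM}(m,\tilde m)+\dist(\eta,\tilde\eta)^2\}.
\end{equation}
If $\tilde\eta=\eta$, then whenever $F_t(y)>0$,
\begin{equation}\label{eq:point}
|D(t,y)|\le C\{d_{\cM}(m,\tilde m)/F_t(y)\}^{1/3}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta$ be the quantity in braces in \eqref{eq:L2}; it is at most $5$. Put $\bar D=D-\E_\eta D$ and $\nu^2=\E_\eta\bar D^2$, and recall that $|\bar D|\le C$. For $\kappa\ge0$ with $\kappa\|\bar D\|_\infty\le1/2$, the law $(1+\kappa\bar D)P_\eta$ equals $P_{\eta_\kappa}$ for some $\eta_\kappa\in\cN_{3\Lambda}$. Its treatment probability is within $\kappa\nu$ of $e$. In arm $t$, its density ratio to $F_t$ is $(1+\kappa\bar D)/(1+\kappa\E_\eta[\bar D\mid T=t])$, which is within $2\sqrt\Lambda\,\kappa\nu$ of $1$ in $L_2(F_t)$. This bounds the Hellinger distance, so $\dist(\eta,\eta_\kappa)\le C\kappa\nu$.

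Apply Theorem~\ref{thm:bias} to both scores, with true law $\eta_\kappa$. By \eqref{eq:lip}, $|V_m(\eta_\kappa)-V_{\tilde m}(\eta_\kappa)|\le Cd_{\cM}(m,\tilde m)$. We obtain
\[
|\E_\eta D+\kappa\nu^2|=|\E_{\eta_\kappa}D|\le C_1(\Delta+\kappa^2\nu^2),
\]
where $C_1$ depends only on $\Lambda$. Taking $\kappa=0$ gives $|\E_\eta D|\le C_1\Delta$. Taking for $\kappa$ a positive constant with $C_1\kappa\le1/2$ then gives $\nu^2\le4C_1\Delta/\kappa$. This proves \eqref{eq:L2}.

If $\tilde\eta=\eta$, the function $v\mapsto D(t,q_{F_t}(v))$ is absolutely continuous, and its derivative is at most $\Lambda^2/v$ in absolute value. Suppose its absolute value at $v$ is $b$. Since $b\le C$, the absolute value is at least $b/2$ on a subinterval of $[v/2,v]$ of length $bv/C$. Hence $b^3v\le C\E_\eta D^2\le Cd_{\cM}(m,\tilde m)$. Finally, $D(t,\cdot)$ is constant on $[q_{F_t}(1),\infty)$, so \eqref{eq:point} holds there too.
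\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $P$ for the law of $O$.

\emph{Step 1: brackets.} Fix any measurable function $\tilde\eta$ with values in $\cN_\Lambda$, and let $Z=\tilde F_T(Y\mid X)$. For $v<1$, the event $\{0<Z\le v\}$ confines $Y$, given $(X,T)$, to an interval of length at most $\Lambda v$. So it has probability at most $\Lambda^2v$, and $\E[Z^{-2/3}\ind\{Z>0\}]\le C$.

Choose a model $m_0$ in each cell of Lemma~\ref{lem:entropy}. By \eqref{eq:point}, for $m$ in that cell the function $\varphi_{m,\tilde\eta}\ind\{Z>0\}$ lies between the two functions $(\varphi_{m_0,\tilde\eta}\pm C\eps^{1/3}Z^{-1/3})\ind\{Z>0\}$. This bracket has $L_2(P)$-size at most $C\eps^{1/3}$. Uniformly in $\tilde\eta$, the class therefore has bracketing numbers
\begin{equation}\label{eq:bracket}
\log N_{[\,]}(u)\le Cu^{-3/2}\log(2/u),\qquad0<u\le1 .
\end{equation}
So $\int_0^u\{1+\log N_{[\,]}\}^{1/2}\le I(u):=Cu^{1/5}$. For $\tilde\eta=\eta$ we have $Z>0$ almost surely. A class with a finite bracketing integral is Donsker \citep[Theorem 2.5.6]{vw}. This applies to $\{\varphi_{m,\eta}\}$, and to $\{\chi_m\}$ because $\tau_m$ is bounded.

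\emph{Step 2: the remainder.} Fix a fold, of size $n_j$, and condition on the other folds. Let $D_m=\varphi_{m,\hat\eta}-\varphi_{m,\eta}$ and define $Z$ from $\hat\eta$. Theorem~\ref{thm:bias}, the Cauchy--Schwarz inequality and \eqref{eq:L2} give
\[
\sup_m|PD_m|\le C(\eps_F^2+\eps_F\eps_e+\lambda_1\lambda_0\eps_e^2)=o_P(n^{-1/2}),\qquad\sup_mPD_m^2\le C(\eps_F^2+\eps_e^2)=o_P(1).
\]
Let $\mathbb G_j$ be the empirical process of the fold. The class $\{D_m\ind\{Z>0\}\}$ is bounded by $C$ and obeys \eqref{eq:bracket}. On the event $\sup_mPD_m^2<u^2$, the maximal inequality of \citet[Lemma 3.4.2]{vw} states that the conditional mean of $\sup_m|\mathbb G_j(D_m\ind\{Z>0\})|$ is at most
\[
C\,I(u)\Big(1+\frac{I(u)}{u^2\sqrt{n_j}}\Big).
\]
Letting $n\to\infty$ and then $u\to0$ shows that this supremum is $o_P(1)$. By \eqref{eq:quant} at $v=0$, $P(Z=0)\le\eps_F^2$. So $\sup_m|\mathbb G_j(D_m\ind\{Z=0\})|$ has conditional mean at most $C\sqrt n\,\eps_F^2=o_P(1)$. Summing over folds,
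\[
\sup_m|\PP_n\hat\varphi_m-\PP_n\varphi_{m,\eta}|=o_P(n^{-1/2}).
\]
Now $\hat\tau_m-\tau_m=\PP_n(N+\hat\varphi_m-\tau_mW)/\PP_nW$, and $P\chi_m=0$ by Proposition~\ref{prop:sharp}. With Step 1 this proves \eqref{eq:linear} and the weak convergence in (i). For fixed $m$, Markov's inequality gives $\PP_n(\hat\varphi_m-\varphi_{m,\eta})^2=o_P(1)$, and consistency of $\PP_n\hat\chi_m^2$ follows.

\emph{Step 3: the band.} Multiplication by an independent sign preserves the sizes of the brackets above and makes each function mean zero. So the argument of Step 2 also gives $\sup_m|n^{-1/2}\sum_i\xi_i(\hat\varphi_{m,i}-\varphi_{m,\eta}(O_i))|=o_P(1)$. By the conditional multiplier theorem for Donsker classes \citep[Theorem 2.9.6]{vw}, the conditional law of $n^{-1/2}\sum_i\xi_i\chi_m(O_i)$ converges in probability to that of the Gaussian limit $\mathbb G$ in (i). Since $\sup_m|\hat\tau_m-\tau_m|=o_P(1)$ and $\PP_nW\to\E W$, the same holds with $\hat\chi_{m,i}$ in place of $\chi_m(O_i)$.

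The norm of a nonzero tight centered Gaussian element has a continuous distribution function \citep[Theorem 11.1]{dls}. Here $\mathbb G\ne0$: for the model with $\cA_m=\{0\}$, the function $\chi_m$ has a nonzero slope in $Y$ in any arm with $\lambda_t=1$. Thus the bootstrap distribution function and that of $\sqrt n\sup_m|\hat\tau_m-\tau_m|$ converge uniformly to the same continuous limit, which proves (ii).

\emph{Step 4: efficiency.} Let $b$ be bounded with $Pb=0$, and let $P_\kappa=(1+\kappa b)P$. For small $|\kappa|$, its conditional triples lie in $\cN_{3\Lambda}$ and are within $O(|\kappa|)$ of $\eta(x)$, uniformly in $x$. Theorem~\ref{thm:bias} gives $\tau_m(P_\kappa)=P_\kappa(N+\varphi_{m,\eta})/P_\kappa W+O(\kappa^2)$. The derivative at $\kappa=0$ is $P(\chi_mb)$. These scores are dense among the mean-zero functions in $L_2(P)$, which proves (iii).
\end{proof}

\section{Remaining proofs}

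\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Constants here may also depend on $p$, $d$, the H\"older radius and the bounds on the density of $X$. Fix an arm, and rescale the outcome and the density bounds so that the support is $[0,1]$. Partition $[0,1]^d$ into cubes of side $b\asymp(\log n/n)^{1/(2p+d)}$. Put $n_b=nb^d$ and $r_n=b^p\asymp(\log n/n_b)^{1/2}$. In each cube, regress $\ind\{Y_i\le y\}$ on the rescaled monomials of degree less than $p$, and call the result $\tilde F(y\mid x)$.

Since $n_b/\log n\to\infty$, Bernstein's inequality and a union bound show that, with probability tending to one, every cube contains of order $n_b$ points and has a Gram matrix with eigenvalues of order $n_b$. The regression weights are then $O(1/n_b)$ and reproduce polynomials. The function $F(y\mid\cdot)$ has H\"older norm at most $Cy$, so the bias given the covariates is at most $Cyr_n$. Each indicator has conditional variance at most $Cy$. Apply Bernstein's inequality to the sum of the centered indicators against each monomial, with a union bound over cubes and over the grid $y\in\{0,1/n,\dots,1\}$. With probability tending to one,
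\[
|\tilde F(y\mid x)-F(y\mid x)|\le Cr_n(\sqrt y+r_n)\qquad\text{for all $x$ and all grid points $y$}.
\]

Consider the laws on $[0,1]$ whose densities are constant between grid points and obey the density bounds. Let $\hat F(\cdot\mid x)$ be a measurable choice among them minimizing the maximum over the grid of $|\hat F-\tilde F|/(\sqrt y+r_n)$. The linear interpolant of $F(\cdot\mid x)$ is a candidate, so the last display holds for $\hat F$ with a larger constant. It extends to all $y\in[0,1]$, because both functions are Lipschitz and $1/n\le Cr_n^2$. If $y\le r_n^2$, both $\sqrt{\hat F}$ and $\sqrt F$ are at most $Cr_n$. If $y>r_n^2$, then $|\sqrt{\hat F}-\sqrt F|\le|\hat F-F|/\sqrt F\le Cr_n$. Hence $\eps_F\le Cr_n$. The same regression applied to $T$, clipped to $[1/\Lambda,1-1/\Lambda]$, gives $\eps_e\le Cr_n$. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

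By symmetry let $\lambda=(1,0)$. Fix $x$, let $F$ and $G$ be the fitted and true laws in arm $1$, and let $A$ be optimal at $F$. The support condition gives $G\le\Lambda^2F$. For small $\kappa>0$, the law $R=F-\kappa(G-F)$ therefore lies in $\cF_{2\Lambda}$, and $h(F,R)\le C\kappa$. By Lemma~\ref{lem:fixed}, $\Psi_A(R)=\Psi_A(F)-\kappa\E_G\gamma_{A,F}+O(\kappa^2)$. Insert this in \eqref{eq:convex}, with $K=G$, and let $\kappa\to0$:
\[
\Psi_A(F)+\E_G\gamma_{A,F}\le\min_{B\in\cA_m}\Psi_B(G).
\]
By \eqref{eq:bias}, $P\varphi_{m,\hat\eta}\le\theta_m+C\eps_e\eps_F$ for all $m$. So the random centers
\[
\bar\tau_m=\Big(\E N+\sum_j\frac{n_j}{n}P\varphi_{m,\hat\eta^{(j)}}\Big)\Big/\E W
\]
satisfy $\bar\tau_m\le\tau_m+o_P(n^{-1/2})$ uniformly in $m$.

Since $P_{\eta(x)}\le\Lambda^3P_{\eta^\diamond(x)}$, inequality \eqref{eq:L2} gives $\sup_mP(\varphi_{m,\hat\eta}-\varphi_{m,\eta^\diamond})^2=o_P(1)$. In particular $\bar\tau_m$ converges uniformly to $\tau_m^\diamond=P(N+\varphi_{m,\eta^\diamond})/\E W$. Also $Z>0$ almost surely, both for $\hat\eta$ and for $\eta^\diamond$. The empirical process bounds in Steps 1 and 2 of Appendix~\ref{app:main}, with $\eta^\diamond$ in place of $\eta$, now give \eqref{eq:linear} with $\bar\tau_m$ in place of $\tau_m$ and $(N+\varphi_{m,\eta^\diamond}-\tau^\diamond_mW)/\E W$ in place of $\chi_m$. Step 3 shows that the band covers all $\bar\tau_m$ with probability tending to $1-a$. Because the limiting distribution of the supremum is continuous, the shift of $o_P(n^{-1/2})$ does not affect this limit. \qed

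\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $P_0$ have $e\equiv1/2$ and uniform outcomes. By \eqref{eq:TV}, $\tau_m(P_0)=1/8$. Let $F_\pm$ have density $1\pm\eps\,\mathrm{sign}(1/2-y)$ on $[0,1]$, so that $h(F_\pm,\mathrm{Unif}[0,1])\le\eps$. Their values in \eqref{eq:TV} are
\[
\frac1{8(1+\eps)}\quad\text{and}\quad\frac{1+\eps}8+\frac{\eps^2}{8(1+\eps)},\qquad\text{with average}\quad\frac18+\frac{\eps^2}{8(1+\eps)}\ge\frac18+\frac{\eps^2}{12}.
\]
Split the covariate space into $b$ equal cells. In each cell, give the treated outcomes law $F_+$ on one half and $F_-$ on the other, with the order decided by an independent fair coin. Leave the rest of $P_0$ unchanged. Every resulting law lies in $\mathcal P_\eps$ and has $\tau_m\ge1/8+\eps^2/12$.

If no two observations share a cell, the conditional law of the sample under this mixture is the same as under $P_0$. So the two sample laws are within $n^2/b$ in total variation. No estimate is within less than $\eps^2/24$ of both values of $\tau_m$. Hence the two error probabilities sum to at least $1-n^2/b$. Let $b\to\infty$. \qed

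\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}

Fix $x$. For any population obeying \eqref{eq:model}, take $u=\OR$ in the supremum defining $\ell$ and average over the treated arm. This gives $-R_x(\vartheta)\le\psi(x)$ for every $\vartheta$.

For the converse, let $q$ be the quantile function of $F_1(\cdot\mid x)$. Let $\mathcal L$ be the set of measurable functions on $(0,1)$ that are bounded away from $0$ and $\infty$, and put
\[
v(b_1,b_2,b_3)=\inf\Big\{\int qL:\ L\in\mathcal L,\ \int f(L)\le b_1,\ \int Lf(1/L)\le b_2,\ \int L=b_3\Big\}.
\]
Each $L$ feasible at $(\rho,\rho,1)$ is the odds ratio of a compatible population: let $U$ be uniform among the treated and have density $L$ among the controls, set $Y(1)=q(U)$, and draw $Y(0)$ independently from $F_0(\cdot\mid x)$. So $v(\rho,\rho,1)\ge\psi(x)>-\infty$. The function $v$ is convex, and constant functions $L$ show that $v<\infty$ near $(\rho,\rho,1)$. It therefore has a subgradient $-\vartheta=-(\alpha,\beta,\zeta)$ there, with $\alpha,\beta\ge0$ by monotonicity. The subgradient inequality gives
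\[
\psi(x)\le\inf_{L\in\mathcal L}\int\big\{(q+\zeta)L+\alpha f(L)+\beta Lf(1/L)\big\}-\zeta-(\alpha+\beta)\rho=-R_x(\vartheta).
\]
The equality follows by minimizing pointwise over growing finite sets of positive rationals and using monotone convergence. This proves the dual formula.

Condition on the treatment labels and on the other folds. The mean of a fold's estimate, minus $\E[\psi(X)\mid T=0]$, is
\[
-\int\big\{(\hat r-r)(\bar g-\hat g)+r(\bar g+\psi)\big\}\dd\PP_{X\mid T=1}=o_P(n^{-1/2}),
\]
since $\bar g+\psi\ge0$ and $r$ is bounded. The summands $-\hat r(\hat H-\hat g)$ and $-\hat g$ converge in $L_2$, in their respective arms, to $-r(H+\psi)$ and $\psi$. By Chebyshev's inequality, replacing the centered summands by their centered limits costs $o_P(n^{-1/2})$. The central limit theorem for the two independent arms completes the proof. \qed

\end{document}
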